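\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cA}{\mathfrak{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\red}[1]{\widetilde{#1}}
\newcommand{\qedd}{\hspace*{0pt}\hfill$\square$\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{On the Optimal Order of Reduced Models for the\\ Steady State of Sectorial Linear Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
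\maketitle

\begin{abstract}
We determine how many states a reduced-order model needs to follow the steady-state output of a linear stochastic system, driven by the same scalar Brownian motion, with root-mean-square error $\eps$. The systems have arbitrary order and stiffness, a drift matrix with numerical range in a fixed sector, and multiplicative noise weaker than the dissipation. The input comes from a neutrally stable deterministic linear generator. In the worst case over this class, linear models need $\eps^{-1/\alpha+o(1)}$ states, where $\alpha>1/2$ is given by a scalar equation involving only the noise level and deterministic Gramians. This rate is attained by stable time-invariant models. Nonlinear models, subject to a quasi-polynomial bound on their conditioning, need $\exp\big((2+o(1))\sqrt{\log(1/\eps)\log\log(1/\eps)}\big)$ states at every admissible non-zero noise level. This rate is attained by periodic affine dynamics with a nonlinear output map.
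\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} steady-state output of a stable deterministic linear system, driven by a signal generator of order $\nu$, is reproduced exactly by a model of order $\nu$, however large the order $n$ of the system is. This fact is the basis of model reduction by moment matching \cite{Ant05,Ast10}. Scarciotti and Teel \cite{ScaTee22} carried the method over to stochastic differential equations and met an obstacle. The moment becomes a random process, and their exact model generates it on-line from $n\nu$ stochastic equations. Their tractable models preserve the mean of the moment, or the mean and the second moment of the output. These quantities do not determine the distance between two outputs driven by the same noise. Thus \cite{ScaTee22} leaves open whether the random steady state can be followed by a model whose order is independent of $n$, and how large that order has to be.

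Other approaches address parts of this question. Balanced truncation is available for linear \cite{BenDam11,BenRed15} and nonlinear \cite{Red25} stochastic systems. Its error bounds are expressed through the Gramians of the given system, so they yield a rate only when the decay of the spectra of those Gramians is known. Gramians also identify states that can be removed without error \cite{RedRie23}. Low-rank approximations of the Gramians have been obtained for noise matrices of low rank \cite{BenBre13} and by truncating a Neumann series \cite{Jar18}. On the nonlinear side, linear dynamics followed by a polynomial approximate systems with fading memory \cite{BoyChu85}, and the number of bits needed to describe such systems is studied in \cite{Pan24}. The work closest to our nonlinear construction is \cite{Fer26}. There a driving path is stored through its iterated integrals on subintervals, and the degree is balanced against the number of subintervals, uniformly over linear equations with bounded coefficients. We are not aware of published matching upper and lower bounds on the order of a stochastic reduced model that are uniform in $n$.

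In this paper we give such bounds. We consider linear single-input single-output systems with one Brownian motion, a sectorial drift matrix $A$, and a noise matrix of norm at most $\sigma$, where $\sigma$ is below the threshold that guarantees mean-square stability. Neither $n$ nor $\|A\|$ is bounded, so the class contains discretizations of stochastic parabolic equations on arbitrarily fine meshes. The input is produced by a neutrally stable deterministic linear generator, and the error is the asymptotic root-mean-square difference of the outputs. There are two results, both for the worst case over the class.
\begin{enumerate}
\item The smallest error of a \emph{linear} model of order $r$ is $r^{-\alpha+o(1)}$, where
\[
\alpha=\frac1{s_*}-\frac12,\qquad \sigma^{2s_*}\kappa(s_*)=1,
\]
and $\kappa(s)$ is the supremum of $\tr X^s$ over the deterministic Gramians $X$ of the class (Theorem~\ref{th:lin}). The upper bound is given by one stable time-invariant model for all inputs with bounded second moments. The lower bound holds for each generated input, and also for time-varying or unstable models.
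\item For \emph{nonlinear} models with condition number at most $\exp(\ell^2)$, where $\ell=\log(1/\eps)$, the order needed for error $\eps$ is
\[
\exp\big((2+o(1))\sqrt{\ell\log\ell}\,\big)
\]
(Theorem~\ref{th:non}). This is smaller than every power of $1/\eps$, although the system to be reduced is linear.
\end{enumerate}

Section~\ref{sec:pro} formulates the problem. Section~\ref{sec:gram} studies the Gramians and defines $\alpha$. Sections~\ref{sec:lin} and~\ref{sec:non} treat linear and nonlinear models, and Section~\ref{sec:con} concludes. The Appendix states the standard inequalities that we use.

\textbf{Notation.} The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{HS}$ denote the Euclidean, operator and Hilbert--Schmidt norms. For a random vector, $\|X\|_p=(\E|X|^p)^{1/p}$. For a deterministic function of one or more non-negative variables, $\|\cdot\|_{L^2}$ is the usual norm. The eigenvalues of a positive semidefinite matrix $X$ are $\mu_1(X)\ge\mu_2(X)\ge\cdots$. The process $\W_t$ is a scalar Brownian motion and integrals are in the sense of It\^o. The $k$-th chaos is the space of $k$-fold iterated It\^o integrals of deterministic kernels; different chaoses are orthogonal. The letter $c$ denotes a positive constant which may change from line to line. It may depend on the fixed parameters $\vartheta,\sigma,s$ below and on the generator, as may the constants in $\lesssim$ and $O(\cdot)$. No constant depends on the system.

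\section{Problem formulation}\label{sec:pro}

Consider the system
\begin{equation}\label{eq:sys}
dx_t=(Ax_t+Bu_t)dt+(Fx_t+Gu_t)d\W_t,\qquad y_t=Cx_t,
\end{equation}
with $x_t\in\R^n$, scalar $u_t$ and $y_t$, and deterministic $x_0$. Fix $\vartheta\in[0,\pi/2)$ and $\sigma\in(0,\sqrt2)$, and put $\rho=\sigma^2/2<1$. Let
\[
\Lambda_\vartheta=\{\lambda\in\mathbb C:\ \Real\lambda\ge1,\ |\arg\lambda|\le\vartheta\},
\]
and let $\cA_\vartheta$ be the set of real square matrices $A$, of any size, such that $-v^*Av\in\Lambda_\vartheta$ for all complex unit vectors $v$. For instance, $\cA_0$ consists of all symmetric $A\le-I$. The set $\cA_\vartheta$ is closed under transposition, direct sums and compressions $A\mapsto V^\top AV$ with $V^\top V=I$.

\begin{assumption}\label{as:sys}
$A\in\cA_\vartheta$, $\|F\|\le\sigma$, and $|B|,|G|,|C|\le1$.
\end{assumption}

This gives $\|e^{At}\|\le e^{-t}$ and $A+A^\top+F^\top F\le-2(1-\rho)I$. Hence the effect of $x_0$ on $x_t$ decays like $e^{-(1-\rho)t}$ in $\|\cdot\|_2$. The unit dissipation rate and the unit bounds on $B,G,C$ are normalizations.

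\begin{example}
Take a convection--diffusion equation whose bilinear form is bounded and coercive, with dissipation rate at least one in $L^2$. Add a noise term $f(\cdot)x_t\,d\W_t$ with $\sup|f|\le\sigma$, and input and output profiles in the unit ball of $L^2$. All its Galerkin discretizations, written in $L^2$-orthonormal bases, satisfy Assumption~\ref{as:sys} with the same $\vartheta$ and $\sigma$.
\end{example}

\begin{assumption}\label{as:gen}
The input is $u_t=L\omega_t$, where $\dot\omega_t=S\omega_t$, $S=-S^\top\in\R^{\nu\times\nu}$, $|L|\le1$, $|\omega_0|\le1$ and $u\not\equiv0$.
\end{assumption}

Such an input is a finite sum of sinusoids and a constant. Thus $|u_t|\le1$, and $u^2$ has a long-run average $c_u>0$.

\begin{definition}
A \emph{model of order $r$} is a system
\begin{equation}\label{eq:mod}
dz_t=\red f(t,z_t,u_t)dt+\red g(t,z_t,u_t)d\W_t,\qquad \red y_t=\red h(t,z_t),
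\end{equation}
with $z_t\in\R^r$ and deterministic $z_0$. The three mappings are measurable and locally bounded, $\red f$ and $\red g$ are locally Lipschitz in $z$, and solutions do not explode. The model is \emph{linear} if the mappings are affine in $(z,u)$ for each $t$. Its \emph{steady-state error} is $\limsup_{t\to\infty}\|y_t-\red y_t\|_2$.
\end{definition}

The steady-state error does not depend on $x_0$. Since one real number can hold arbitrarily many digits, the order of a nonlinear model is informative only together with a bound on its sensitivity. The next definition follows the idea of stable nonlinear widths \cite{Coh22}.

\begin{definition}
Let $\red y^{\,t,z}$ be the output of~\eqref{eq:mod} started from $z$ at time $t$, and let $K\ge1$. The model is \emph{$K$-conditioned} if $\limsup_{t\to\infty}\|z_t\|_2\le K$ and
\begin{equation}\label{eq:cond}
\big\|\red y^{\,t,z}_{t+\tau}-\red y^{\,t,z'}_{t+\tau}\big\|_2\le K|z-z'|
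\qquad\text{for all }t\ge0,\ \tau\in[0,1],\ z,z'\in\R^r.
\end{equation}
\end{definition}

\begin{problem}\label{pro}
Given $\eps>0$ and an input satisfying Assumption~\ref{as:gen}, find the smallest $r$ such that every system satisfying Assumption~\ref{as:sys} has a model of order at most $r$ with steady-state error at most $\eps$, (a) among linear models and (b) among $K$-conditioned models.
\end{problem}

\section{Gramians of stochastic systems}\label{sec:gram}

\subsection{Deterministic systems}

We first expand $e^{At}$ in a basis which does not depend on $A$. The basis is that of Takenaka and Malmquist \cite{Heu05}. The use of geometrically spaced poles, here and in Lemma~\ref{lm:pair}, goes back to Newman \cite{New64}. Given positive numbers $p_1,p_2,\dots$, put $\beta_l=\sqrt{2p_l}$ and let $D$ be the lower triangular matrix with $D_{ll}=-p_l$ and $D_{li}=-\beta_l\beta_i$ for $i<l$. Define $\psi=(\psi_l)$ by $\dot\psi=D\psi$, $\psi(0)=\beta$. By induction on $l$, the Laplace transform of $\psi_l$ is
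\[
\phi_l(\lambda)=\frac{\sqrt{2p_l}}{\lambda+p_l}\prod_{i<l}\frac{\lambda-p_i}{\lambda+p_i}.
\]
Every leading block of $D$ is Hurwitz and satisfies $D+D^\top=-\beta\beta^\top$. Hence the $\psi_l$ are orthonormal in $L^2(0,\infty)$.

\begin{lemma}\label{lm:basis}
There are poles $p_l\le e^{O(\sqrt l)}$ such that, for all $A\in\cA_\vartheta$ and $t>0$,
\begin{equation}\label{eq:decay}
\|\phi_l(-A)\|\lesssim e^{-c\sqrt l},\qquad |\psi_l(t)|\,\|\phi_l(-A)\|\lesssim e^{-c\sqrt l}\,t^{-1/4},
\end{equation}
and $e^{At}=\sum_l\psi_l(t)\phi_l(-A)$, both in $L^2$ and for every $t>0$.
\end{lemma}

\textit{Proof:} If $\lambda\in\Lambda_\vartheta$ and $|\lambda|\le p\le2|\lambda|$, then
\[
\Big|\frac{\lambda-p}{\lambda+p}\Big|^2=1-\frac{4p\Real\lambda}{|\lambda+p|^2}\le1-\frac89\cos\vartheta .
\]
Choose $n_0$ with $(1-\frac89\cos\vartheta)^{n_0}\le\frac14$. List the poles in blocks $j=1,2,\dots$, where block $j$ consists of $2,4,\dots,2^j$, each repeated $n_0$ times. If $l$ is in block $j$, then $j$ is of the order of $\sqrt l$. Each earlier block $i$ with $2^i\ge|\lambda|$ contributes a factor of modulus at most $1/2$ to $\phi_l(\lambda)$. Also $\sqrt{2p}/|\lambda+p|\le|\lambda|^{-1/2}$ for all $p>0$. Thus
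\[
|\phi_l(\lambda)|\le|\lambda|^{-1/2}\min\{1,2^{1-j}|\lambda|\}\le2^{(1-j)/2},
\]
and~\eqref{eq:CP} gives $\|\phi_l(-A)\|\lesssim2^{-j/2}$. The function $\psi_1^2+\dots+\psi_l^2$ is non-increasing, has integral $l$, and is $O(2^j)$ at zero. Hence $\psi_l(t)^2\lesssim\min\{2^j,l/t\}\le(2^jl/t)^{1/2}$, which proves~\eqref{eq:decay}.

For real $\lambda>0$, telescoping gives
$\sum_{l\le q}\phi_l(\lambda)^2=\frac1{2\lambda}\big(1-\prod_{l\le q}(\frac{\lambda-p_l}{\lambda+p_l})^2\big)\to\frac1{2\lambda}$.
So the closed span of the $\psi_l$ contains every $e^{-\lambda t}$ and is all of $L^2(0,\infty)$. The coefficients of $e^{At}$ in this basis are the $\phi_l(-A)$. By~\eqref{eq:decay} the expansion converges locally uniformly on $t>0$. \qedd

Write $\cL_A(X)=\int_0^\infty e^{At}Xe^{A^\top t}dt$. The next lemma shows that the square root in~\eqref{eq:decay} cannot be improved.

\begin{lemma}\label{lm:pair}
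For every large integer $k$ there are a diagonal matrix $A_0\le-I$ of size $q=k^2$, with $\|A_0\|\le e^{O(k)}$, and a unit vector $b$ such that
\[
\int_0^{1/(k+1)}e^{A_0t}bb^\top e^{A_0t}dt\ge e^{-O(k)}I .
\]
\end{lemma}

\textit{Proof:} Take $A_0=-\diag(a_1,\dots,a_q)$ with $a_i=k^3e^{i/k}$, and $b=q^{-1/2}(1,\dots,1)^\top$. Then $q\cL_{A_0}(bb^\top)$ is the Cauchy matrix $[1/(a_i+a_j)]$. The $i$-th diagonal entry of its inverse is
\[
2a_i\prod_{j\ne i}\Big(\frac{a_i+a_j}{a_i-a_j}\Big)^2
\le2a_i\exp\Big(4\sum_{m\ge1}\log\coth\frac m{2k}\Big)
\le2a_i\exp\Big(4k\int_0^\infty\log\coth\frac x2\,dx\Big)=e^{O(k)} .
\]
Taking the trace of the inverse gives $\cL_{A_0}(bb^\top)\ge e^{-O(k)}I$. The integral over $t>1/(k+1)$ has norm at most $e^{-2k^3/(k+1)}$, which is negligible. \qedd

\subsection{Stochastic systems}

For $s>0$ define
\begin{equation}\label{eq:kappa}
\kappa(s)=\sup\big\{\tr\big(\cL_A(vv^\top)^s\big):\ A\in\cA_\vartheta,\ |v|=1\big\},\qquad g(s)=\sigma^{2s}\kappa(s).
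\end{equation}

\begin{lemma}\label{lm:root}
The function $g$ is finite and strictly decreasing, and $g(s)=1$ has a unique root $s_*$, which lies in $(0,1)$. The exponent
\begin{equation}\label{eq:alpha}
\alpha=\frac1{s_*}-\frac12
\end{equation}
satisfies $\alpha\to1/2$ as $\sigma\to\sqrt2$, and $\alpha\sim\log(1/\sigma)/\log\log(1/\sigma)$ as $\sigma\to0$.
\end{lemma}

\textit{Proof:} By Lemma~\ref{lm:basis}, $\cL_A(vv^\top)=\sum_l\phi_l(-A)vv^\top\phi_l(-A)^\top$. By~\eqref{eq:Rot}, $\kappa(s)\lesssim\sum_le^{-2cs\sqrt l}\lesssim s^{-2}$ uniformly in $s\le1$. Lemma~\ref{lm:pair} with $k=\lceil1/s\rceil$ gives $\kappa(s)\gtrsim s^{-2}$ uniformly for small $s$. Each Gramian in~\eqref{eq:kappa} has trace at most $1/2$, with equality for $A=-1$. Thus $g(1)=\rho$ and $g(s')\le\rho^{s'-s}g(s)$ for $s'>s$. As a finite supremum of convex functions, $g$ is continuous. The first claim follows.

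As $\sigma\to0$ we have $s_*\to0$ and $s_*\log(1/\sigma)=\log(1/s_*)+O(1)$, which gives the stated asymptotics. For $A=\diag(-1,-2)$ and $v=(\sqrt{1-\eta},\sqrt\eta)^\top$, the Gramian has eigenvalues $1/2-O(\eta)$ and $\eta/36+O(\eta^2)$. Taking $\eta$ small shows that $2^s\kappa(s)>1$ for every $s<1$. Hence $s_*\to1$ as $\sigma\to\sqrt2$. \qedd

The equation for $s_*$ has the form of Moran's equation for the dimension of a self-similar set \cite{Mor46}, with an additional maximization. It controls the Gramians of~\eqref{eq:sys}, which we define by $P=\sum_{j\ge0}P_j$ and $Q=\sum_{j\ge0}Q_j$, where
\[
P_0=BB^\top+GG^\top,\quad P_{j+1}=F\cL_A(P_j)F^\top,\qquad
Q_0=\cL_{A^\top}(C^\top C),\quad Q_{j+1}=\cL_{A^\top}(F^\top Q_jF).
\]

\begin{lemma}\label{lm:gram}
Suppose Assumption~\ref{as:sys} holds and $s_*<s<1$. Then, for all $N\ge1$,
\[
\sum_{i>N}\mu_i(P)\lesssim N^{1-1/s},\qquad \mu_N(Q)\lesssim N^{-1/s}.
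\]
\end{lemma}

\textit{Proof:} Applying~\eqref{eq:Rot} to the spectral decomposition of $X\ge0$ gives $\tr(\cL_A(X)^s)\le\kappa(s)\tr X^s$. Also $\tr((FXF^\top)^s)\le\sigma^{2s}\tr X^s$. The same bounds hold for $A^\top$ and $F^\top$. Hence $\tr P_j^s\le2g(s)^j$ and $\tr Q_j^s\le\kappa(s)g(s)^j$. Since $g(s)<1$, another use of~\eqref{eq:Rot} gives $\tr P^s+\tr Q^s\lesssim1$. It remains to note that $\mu_N(X)^s\le\tr X^s/N$ and $\sum_{i>N}\mu_i(X)\le\mu_N(X)^{1-s}\tr X^s$. \qedd

\section{Linear reduced-order models}\label{sec:lin}

The following theorem shows that the answer to Problem~\ref{pro}(a) is $\eps^{-1/\alpha+o(1)}$.

\begin{theorem}\label{th:lin}
Let $\alpha$ be given by~\eqref{eq:alpha}.
\begin{enumerate}
\item[(i)] Let $\alpha'<\alpha$. There is $c_0=c_0(\vartheta,\sigma,\alpha')$ with the following property. For every $r\ge1$, each system satisfying Assumption~\ref{as:sys} has a linear time-invariant model of order at most $r$ which also satisfies Assumption~\ref{as:sys}, and whose steady-state error is at most $c_0r^{-\alpha'}$ for every progressively measurable input with $\sup_t\|u_t\|_2\le1$.
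\item[(ii)] Let $\alpha'>\alpha$ and suppose Assumption~\ref{as:gen} holds. For every large $r$ there is a system satisfying Assumption~\ref{as:sys} for which every linear model of order at most $r$ has steady-state error at least $r^{-\alpha'}$.
\end{enumerate}
\end{theorem}

\subsection{Construction of the models}

Fix integers $N$ and $q$. Let $R$ be the orthogonal projection onto the span of $B$, $G$ and the first $N$ eigenvectors of each of $P$ and $Q$ (all of them if $N\ge n$). Let the columns of $V$ be an orthonormal basis of the rational Krylov space spanned by the ranges of
\[
R,\quad(p_1I-A)^{-1}R,\quad\dots,\quad\prod_{l\le q}(p_lI-A)^{-1}R .
\]
The model has the form~\eqref{eq:sys}, with matrices
\begin{equation}\label{eq:rom}
\red A=V^\top AV,\quad\red B=V^\top B,\quad\red F=V^\top RFV,\quad\red G=V^\top G,\quad\red C=CV .
\end{equation}
It satisfies Assumption~\ref{as:sys} and has order at most $(2N+2)(q+1)$.

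\medskip
\textit{Proof of Theorem~\ref{th:lin}(i):} Choose $s\in(s_*,1)$ with $1/s-1/2>\alpha'$, and put $\delta=N^{1/2-1/s}$. For $v\in\{B,G\}$ define the kernels
\[
k_m^v(t_0,\dots,t_m)=Ce^{At_m}Fe^{At_{m-1}}\cdots Fe^{At_0}v .
\]
Let $\widehat k^v_m$ be the kernels with $F$ replaced by $RF$, and let $\red k^v_m$ be those of~\eqref{eq:rom}.

\emph{Step 1: projection of the noise term.} Put $R^\perp=I-R$. Starting from $\xi_0=\widehat\xi_0=v$, define functions of $(t_0,\dots,t_{j-1})$ by
\[
\xi_j=Fe^{At_{j-1}}\xi_{j-1},\qquad \xi'_j=Fe^{At_{j-1}}\widehat\xi_{j-1},\qquad\widehat\xi_j=R\xi_j' .
\]
Since $\int\xi_j\xi_j^\top\le P$, we have $\|R^\perp\xi_j\|_{L^2}^2\le\tr(R^\perp P)$. Moreover,
\[
\|\xi'_j-\xi_j\|_{L^2}\le\sqrt\rho\,\|\widehat\xi_{j-1}-\xi_{j-1}\|_{L^2},\qquad
\|\widehat\xi_j-\xi_j\|_{L^2}\le\|\xi'_j-\xi_j\|_{L^2}+\|R^\perp\xi_j\|_{L^2}.
\]
Summing a geometric series and using Lemma~\ref{lm:gram} yields
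\[
\|R^\perp\xi_j'\|_{L^2}^2\le(1-\sqrt\rho)^{-2}\tr(R^\perp P)\lesssim N^{1-1/s}.
\]
Replacing the factors $F$ by $RF$ one at a time, from the right, gives
\[
k_m^v-\widehat k_m^v=\sum_{j=1}^mCe^{At_m}F\cdots Fe^{At_j}\,R^\perp\xi'_j .
\]
The square of the $j$-th term, integrated over $t_j,\dots,t_m$, equals $\xi_j'^\top R^\perp Q_{m-j}R^\perp\xi'_j$. Now $\|R^\perp Q_{m-j}R^\perp\|\le\|R^\perp QR^\perp\|\lesssim N^{-1/s}$. The two truncation errors therefore multiply, and
\[
\|k^v_m-\widehat k^v_m\|_{L^2}\lesssim m\delta .
\]

\emph{Step 2: projection of the drift.} Let $w_0$ be in the range of $R$ and put $w_l=(p_lI-A)^{-1}w_{l-1}$. For $l\le q$ we have $w_l=VV^\top w_l$, so $(p_lI-\red A)V^\top w_l=V^\top w_{l-1}$. Each $\phi_l$ is a linear combination of the functions $\prod_{i\le j}(\lambda+p_i)^{-1}$, $j\le l$. Hence $\phi_l(-A)w_0=V\phi_l(-\red A)V^\top w_0$ for $l\le q$. Lemma~\ref{lm:basis}, applied to $A$ and to $\red A$, gives
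\[
\|e^{At}w_0-Ve^{\red At}V^\top w_0\|_{L^2}\lesssim e^{-c\sqrt q}|w_0| .
\]
The kernel $\red k^v_m$ is obtained from $\widehat k_m^v$ by replacing every $e^{At}$ with $Ve^{\red At}V^\top$, and each of these factors acts on a vector in the range of $R$. Replacing them one at a time gives $\|\widehat k^v_m-\red k_m^v\|_{L^2}\lesssim(m+1)e^{-c\sqrt q}$. With a suitable $q=O(\log^2N)$, the differences $\Delta_m^v=k_m^v-\red k_m^v$ thus satisfy
\begin{equation}\label{eq:ker}
\|\Delta^v_m\|_{L^2}\lesssim(m+1)\delta .
\end{equation}

\emph{Step 3: the output.} We may take zero initial states. Then $x=\sum_{m\ge0}x^m$, where
\[
x^0_t=\int_0^te^{A(t-\tau)}(Bu_\tau d\tau+Gu_\tau d\W_\tau),\qquad x_t^{m+1}=\int_0^te^{A(t-\tau)}Fx^m_\tau d\W_\tau .
\]
The series converges because $\sup_t\|x_t^m\|_2\lesssim\rho^{m/2}$. Expand the model in the same way. The It\^o isometry and Minkowski's inequality give
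\[
\|y_t-\red y_t\|_2\le\sum_{m\ge0}\Big(\|\Delta^G_m\|_{L^2}+\int_0^\infty\|\Delta_m^B(t_0,\cdot)\|_{L^2}\,dt_0\Big).
\]
Assumption~\ref{as:sys} for the two systems implies $\|\Delta^v_m(t_0,\cdot)\|_{L^2}\le2\rho^{m/2}e^{-t_0}$. For $M\ge1$, use this bound where $m>M$ or $t_0>M$. Elsewhere use~\eqref{eq:ker} and the Cauchy--Schwarz inequality. The error is $O(M^{5/2}\delta+e^{-cM})$, which is $O(\delta\log^{5/2}N)$ for a suitable $M=O(\log N)$. The order is $O(N\log^2N)$, so the claim follows for large $r$. For bounded $r$ a model with zero output suffices. \qedd

\begin{remark}
Under Assumption~\ref{as:gen}, let $\Pi$ solve $A\Pi+BL=\Pi S$. Adding its $\nu$ columns to the range of $V$ does not affect the proof. Then $\red AV^\top\Pi+\red BL=V^\top\Pi S$ and $\red CV^\top\Pi=C\Pi$. So the model also preserves the steady-state mean exactly, as the tractable models of \cite{ScaTee22} do.
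\end{remark}

\subsection{Optimality}

We use the classical fact that the order of a bilinear realization bounds the rank of its Hankel operator \cite{Fli74}. The following system makes this operator a tensor power of a deterministic one.

Let $A_0\in\cA_\vartheta$ have size $q$ and let $b\in\R^q$ be a unit vector. The \emph{chain of length $k$} has state space
\[
\cH_1\oplus\dots\oplus\cH_k\oplus\cH'_k\oplus\dots\oplus\cH'_1,\qquad \cH_j=\cH_j'=(\R^q)^{\otimes j}.
\]
The matrix $A$ is $I\otimes A_0$ on $\cH_j$ and $I\otimes A_0^\top$ on $\cH_j'$, where $A_0$ acts on the last factor. The matrix $F$ sends each layer to the next one:
\[
\sigma I\otimes b:\cH_j\to\cH_{j+1},\qquad\sigma I:\cH_k\to\cH_k',\qquad\sigma I\otimes b^\top:\cH_j'\to\cH'_{j-1},
\]
and it vanishes on $\cH'_1$. Finally $B=0$, $G=b\in\cH_1$, and $C$ is $b^\top$ on $\cH_1'$ and zero elsewhere. Assumption~\ref{as:sys} holds. We take $x_0=0$.

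\medskip
\textit{Proof of Theorem~\ref{th:lin}(ii):} Choose $s<s_*$ with $1/s-1/2<\alpha'$. Since $g(s)>1$, there is a pair $(A_0,b)$ whose Gramian has positive eigenvalues $\mu_i$ with $\sum_i(\sigma^2\mu_i)^s>1$. Let $s'>s$ be such that the numbers $\pi_i=(\sigma^2\mu_i)^{s'}$ sum to one. Each is less than one, so $h=-\sum_i\pi_i\log\pi_i>0$.

The output $y_t$ of the chain lies in the $2k$-th chaos. Parametrize the integration times $\tau_1<\dots<\tau_{2k}$ and the time $t$ by $\tau=\tau_{k+1}$ and by the times $t_i$ and $t_i'$ spent in $\cH_i$ and $\cH_i'$. This change of variables has unit Jacobian, and $\tau_1=\tau-\sum t_i$, $t=\tau+\sum t_i'$. The kernel of $y_t$ is
\[
\mathcal K(\mathbf t',\mathbf t)\,u_{\tau-\sum t_i},\qquad
\mathcal K(\mathbf t',\mathbf t)=\sigma^{2k-1}\prod_{i=1}^kb^\top e^{A_0^\top t_i'}e^{A_0t_i}b .
\]
The integral operator $\mathcal K$ has the singular values $\sigma^{-1}(\pi_{i_1}\cdots\pi_{i_k})^{1/s'}$. By the law of large numbers, at least half of the mass of the product distribution lies on sequences of probability $e^{-kh+o(k)}$. Hence $\mathcal K$ has at least $N_k=e^{kh+o(k)}$ singular values larger than $2\delta_k$, with $\delta_k=e^{-kh/s'+o(k)}$. Restrict $\mathcal K$ to $\sum t_i\le M$ and $\sum t'_i\le M$, with $M$ so large that $N_k$ singular values still exceed $\delta_k$. Let $\mathcal R$ be the projection onto the corresponding right singular vectors, and let $\mathcal U_\tau$ be multiplication by $u_{\tau-\sum t_i}$.

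Consider a linear model of order $r$. Let $\red A_t,\red F_t,\red C_t$ be the coefficients of $z$ in~\eqref{eq:mod}, and let $\red\Phi$ be the transition matrix of $\red A_t$. The kernel of $\red y_t$ in the $2k$-th chaos is
\[
\red C_t\red\Phi(t,\tau_{2k})\red F_{\tau_{2k}}\cdots\red F_{\tau_2}\red\Phi(\tau_2,\tau_1)\,\red g(\tau_1,\E z_{\tau_1},u_{\tau_1}).
\]
For fixed $\tau$ this is a row vector depending on $\mathbf t'$ times a column vector in $\R^r$ depending on $\mathbf t$. So it defines an operator $\red{\mathcal K}_\tau$ of rank at most $r$. There is an operator of norm at most $1/\delta_k$ whose product with $\mathcal K$ is $\mathcal R$. Since $\|\mathcal R\,\mathcal U_\tau\|\le1$, the Eckart--Young theorem gives
\[
\|\mathcal K\,\mathcal U_\tau-\red{\mathcal K}_\tau\|_{HS}^2\ge\delta_k^2\big(\|\mathcal R\,\mathcal U_\tau\|_{HS}^2-r\big).
\]
The function $\tau\mapsto\|\mathcal R\,\mathcal U_\tau\|^2_{HS}$ is the convolution of $u^2$ with a positive measure of mass $N_k$ on $[0,M]$. Its long-run average is therefore $c_uN_k$. By orthogonality of the chaoses, for $T\ge M$,
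\[
\int_T^{2T}\|y_t-\red y_t\|_2^2\,dt\ge\int_T^{2T-M}\|\mathcal K\,\mathcal U_\tau-\red{\mathcal K}_\tau\|_{HS}^2\,d\tau .
\]
Divide by $T$ and let $T\to\infty$. The squared steady-state error is at least $\delta_k^2(c_uN_k-r)$. Take the smallest $k$ with $c_uN_k\ge2r$, so that $kh=(1+o(1))\log r$. The error is then at least $r^{1/2-1/s'+o(1)}$, which exceeds $r^{-\alpha'}$ for large $r$. \qedd

\begin{remark}
Part (i) covers stochastic signal generators whose outputs have bounded second moments. Part (ii) already holds for a constant input. Thus, with multiplicative noise, restricting the inputs to those of a generator does not improve the exponent. Without noise, the same restriction gives zero error at order $\nu$.
\end{remark}

\section{Nonlinear reduced-order models}\label{sec:non}

We now solve Problem~\ref{pro}(b). Throughout this section $\ell=\log(1/\eps)$ and $\eps$ is small.

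\begin{theorem}\label{th:non}
Suppose Assumption~\ref{as:gen} holds.
\begin{enumerate}
\item[(i)] Every system satisfying Assumption~\ref{as:sys} has an $\exp(\ell^2)$-conditioned model with steady-state error at most $\eps$ and order
\[
r\le\exp\big(2\sqrt{\ell\log\ell}+O(\sqrt\ell)\big).
\]
Its state equation is affine, periodic in time, and the same for all these systems.
\item[(ii)] For every small $\eps$ there is a system satisfying Assumption~\ref{as:sys}, with symmetric $A$, such that, for every $K\ge1$, each $K$-conditioned model of order $r$ with steady-state error at most $\eps$ satisfies
\[
r\log(K/\eps)\ge\exp\big((2-o(1))\sqrt{\ell\log\ell}\,\big).
\]
\end{enumerate}
In particular, if $\ell^2\le\log K\le e^{\sqrt\ell}$, the answer to Problem~\ref{pro}(b) is $\exp\big((2+o(1))\sqrt{\ell\log\ell}\big)$.
\end{theorem}

\subsection{Construction of the models}

The model stores the first few chaoses of the transition matrices over the dyadic subintervals of a time window, keeping fewer chaoses on shorter intervals. The output map recovers the higher chaoses by multiplication.

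\medskip
\textit{Proof of Theorem~\ref{th:non}(i):}

\emph{Step 1: a finite window.} The matrix $\Pi=\int_0^\infty e^{At}BLe^{-St}dt$ solves $A\Pi+BL=\Pi S$ and has norm at most one. The vector $\chi=(x-\Pi\omega,\omega)$ satisfies $d\chi=\bar A\chi\,dt+\bar F\chi\,d\W$ and $y=\bar C\chi$, where
\[
\bar A=\begin{bmatrix}A&0\\0&S\end{bmatrix},\qquad
\bar F=\begin{bmatrix}F&F\Pi+GL\\0&0\end{bmatrix},\qquad \bar C=[\,C\ \ C\Pi\,].
\]
Here $\|\bar F\|\le3$, $\bar A+\bar A^\top\le0$, and $\bar A-I\in\cA_{\vartheta'}$ for some $\vartheta'<\pi/2$ depending only on $\vartheta$ and $S$. In this proof we use Lemma~\ref{lm:basis} with the angle $\vartheta'$.

For a random matrix $X$ put $[X]=\sup_{|v|=1}\|Xv\|_2$. Then $[XY]\le[X][Y]$ for independent $X$ and $Y$. Let $\Phi_J$ be the transition matrix of $\chi$ over an interval $J$. It\^o's formula and $\rho<1$ give $[\Phi_J]\lesssim1$ for all $J$. By mean-square stability there is an integer $T$, with $\ell\le T=O(\ell)$, such that for all large $t_0$ and $T\le t-t_0\le2T$,
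\begin{equation}\label{eq:window}
y^\circ_t:=\bar C\Phi_{[t_0,t]}\begin{bmatrix}0\\ \omega_{t_0}\end{bmatrix}
\quad\text{satisfies}\quad\|y_t-y_t^\circ\|_2\le\eps/4,\qquad\|y_t^\circ\|_4\le e^{O(\ell)} .
\end{equation}
The last bound follows from It\^o's formula for $|\chi|^4$.

Divide $[t_0,t_0+2T]$ into $144T$ equal intervals, said to be of generation $0$. Bisect repeatedly to obtain generations $1,\dots,j_*$, where $j_*$ is the least integer with
\begin{equation}\label{eq:depth}
j_*\log2\ge2\sqrt{(\ell+2\log\ell)\log\ell}.
\end{equation}
Put $m_j=\lceil(j_*-j)/\log_2\ell\rceil+6$. Note that $m_0=O(\sqrt\ell)$ and $j_*m_0=O(\ell)$. In Steps 2 and 3 the time $t$ is fixed and each interval is replaced by its part before $t$. If that part is empty, its transition matrix is $I$.

Replacing $\bar F$ by $\zeta\bar F$ gives a power series $\Phi_J(\zeta)=\sum_k\zeta^k\Phi_J^{(k)}$. The coefficient $\Phi_J^{(k)}$ is the $k$-th chaos of $\Phi_J$, and $[\Phi_J^{(k)}]\le(3\sqrt{|J|})^k$. For power series with random matrix coefficients define
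\[
[X]_j=\sum_k2^{(j+1)k/2}\,[X^{(k)}],\qquad j\ge-1,
\]
and write $X_{\le m}$ and $X_{>m}$ for the parts of degree at most $m$ and above $m$. These norms are submultiplicative on independent factors. They satisfy
\begin{equation}\label{eq:norms}
[X_{>m}]_{j-1}\le2^{-(m+1)/2}[X]_j,\qquad[\Phi_J]_j\le2\ \text{ if }|J|\le2^{-j}/72 .
\end{equation}

\emph{Step 2: the stored variables.} Let $J=[a,a+\tau]$ be of generation $j$. Define scalar processes by
\[
Z_{l_0}(\tau)=\psi_{l_0}(\tau),\qquad Z_{l_0\dots l_k}(\tau)=\int_0^\tau\psi_{l_k}(\tau-\theta)Z_{l_0\dots l_{k-1}}(\theta)\,d\W_{a+\theta}.
\]
For $\mathbf l=(l_0,\dots,l_k)$ put $M_{\mathbf l}=\phi_{l_k}(I-\bar A)\bar F\cdots\bar F\phi_{l_0}(I-\bar A)$. Let $k\ge1$. The integral of $(t_0'\cdots t_k')^{-1/2}$ over $t_0'+\dots+t_k'=\tau$ is a Dirichlet integral, and it is $O(1)$ uniformly in $k\ge1$ and $\tau\le1$. Hence~\eqref{eq:decay} and the It\^o isometry give
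\begin{equation}\label{eq:term}
[M_{\mathbf l}Z_{\mathbf l}(\tau)]\le\exp\Big(O(k)-c\sum_i\sqrt{l_i}\Big),\qquad
\Phi_J^{(k)}=e^\tau\sum_{\mathbf l}M_{\mathbf l}Z_{\mathbf l}(\tau).
\end{equation}
The \emph{register} of $J$ consists of the $Z_{\mathbf l}$ with $1\le k\le m_j$ and $\sum_i\sqrt{l_i}\le c_1\ell$. From it we form
\[
\Psi_J(\zeta)=e^{\bar A\tau}+e^\tau\sum_{\mathbf l\text{ stored}}\zeta^kM_{\mathbf l}Z_{\mathbf l}(\tau).
\]
The weights in $[\,\cdot\,]_{j-1}$ up to degree $m_j$ are $e^{O(\ell)}$. By~\eqref{eq:term}, the omitted terms of these degrees have total size at most $e^{O(m_0)-cc_1\ell/2}$. Fix $c_1$ large, and then $c_2$ large. Then
\begin{equation}\label{eq:data}
[\Psi_J-(\Phi_J)_{\le m_j}]_{j-1}\le\eps^2,
\end{equation}
even if each stored variable is shifted by a deterministic amount of modulus at most $\eta=e^{-c_2\ell}$.

For each $k$, the number of stored indices is at most
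\[
e^{c_1\sqrt\ell}\Big(\sum_{l\ge1}e^{-\sqrt{l/\ell}}\Big)^{k+1}\le e^{c_1\sqrt\ell}(2\ell)^{k+1}.
\]
Since $2^j\ell^{m_j}\le2^{j_*}\ell^7$, all the registers of the window together contain at most
\begin{equation}\label{eq:count}
2^{j_*}e^{O(\sqrt\ell)}=\exp\big(2\sqrt{\ell\log\ell}+O(\sqrt\ell)\big)
\end{equation}
variables.

\emph{Step 3: the output map.} In generation $j_*$ put $\widehat\Phi_J=\Psi_J$. If $J$ is of generation $j<j_*$, with left and right halves $J'$ and $J''$, put
\[
\widehat\Phi_J=\Psi_J+\big(\widehat\Phi_{J''}\widehat\Phi_{J'}\big)_{>m_j}.
\]
Thus $\widehat\Phi_J$ depends only on the increments of $\W$ in $J$. Let $e_j$ be the maximum of $[\widehat\Phi_J-\Phi_J]_{j-1}$ over generation $j$. From $\Phi_J(\zeta)=\Phi_{J''}(\zeta)\Phi_{J'}(\zeta)$, \eqref{eq:norms} and~\eqref{eq:data},
\[
e_{j_*}\le\eps^2+2^{-5/2},\qquad e_j\le\eps^2+2^{-(m_j+1)/2}e_{j+1}(4+e_{j+1}).
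\]
Since $5\cdot2^{-7/2}<1/2$, induction gives $e_j\le1$ and
$e_j\le\eps^2+\frac12\,2^{-(j_*-j)/(2\log_2\ell)}e_{j+1}$. By~\eqref{eq:depth},
\[
e_0\le2\eps^2+2^{-j_*^2/(4\log_2\ell)}\le2\eps^2+\eps/\ell^2 .
\]
Now set $\zeta=1$ and multiply the $144T$ matrices $\widehat\Phi_J$ of generation $0$. Write each as $\Phi_J$ plus an error, and expand the product. Every run of consecutive exact factors is a transition matrix and has norm $O(1)$. Hence the product differs from $\Phi_{[t_0,t]}$ by $O\big((1+O(e_0))^{144T}-1\big)=O(\eps/\ell)$ in the norm $[\,\cdot\,]$.

Substituting the product in~\eqref{eq:window} gives a polynomial $\mathcal P_t$ in the vector $Z$ of stored variables. It satisfies $\|\mathcal P_t(Z+w)-y_t^\circ\|_2\le\eps/4$ for every deterministic $w$ with entries in $[-\eta,\eta]$. Clip $\mathcal P_t$ to $[-M,M]$. This adds at most $\|y_t^\circ\|_4^2/M$ to the error, which is at most $\eps/4$ for a suitable $M=e^{O(\ell)}$. Let $\red h(t,Z)$ be the average over $w$ of the clipped value at $Z+w$. Each partial derivative of $\red h(t,\cdot)$ is bounded by $M/\eta$. So $\red h(t,\cdot)$ has Lipschitz constant $e^{O(\ell)}$, and
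\begin{equation}\label{eq:ideal}
\|\red h(t,Z)-y_t\|_2\le3\eps/4 .
\end{equation}

\emph{Step 4: the state equation.} While the time runs through $J$, its register obeys
\begin{equation}\label{eq:reg}
dZ_{\mathbf l,l}=\sum_{i\le l}D_{li}Z_{\mathbf l,i}\,dt+\beta_lZ_{\mathbf l}\,d\W_t .
\end{equation}
This system is closed: every variable on the right is either stored or one of the known functions $\psi_{l_0}$. We use three banks of registers. Bank $i\bmod3$ records the window $[iT,(i+2)T]$. Each of its registers follows~\eqref{eq:reg} in its own interval and is held constant in the rest of the window. The bank is read during $[(i+1)T,(i+2)T)$. It is erased during $[(i+2)T,(i+3)T)$ by $dZ=-\ell Z\,dt$. We take $z_0=0$ and set the output to zero for $t<T$. The state equation is affine, has period $3T$ and does not involve the system. The order is three times~\eqref{eq:count}.

The drift in~\eqref{eq:reg} is dissipative. The noise term sends level $k-1$ to level $k$, with norm $e^{O(\ell)}$ because $l\le c_1^2\ell^2$. There are at most $m_0=O(\sqrt\ell)$ levels. By It\^o's formula, applied level by level, some $\Theta=e^{O(\ell^{3/2})}$ bounds both the norm $\|\cdot\|_2$ of a bank started at zero and the amplification of any perturbation during a window. Erasure multiplies a bank by at most $e^{-\ell^2}$. Hence the actual state of a recording bank is within $2\Theta^2e^{-\ell^2}$ of the ideal vector $Z$ in $\|\cdot\|_2$. By~\eqref{eq:ideal}, the steady-state error is at most $\eps$. The same bounds show that the model is $e^{O(\ell^{3/2})}$-conditioned. \qedd

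\subsection{Optimality}

We modify the chain so that one of its layers is a martingale which is spread over very many directions. A martingale inequality then shows that this layer is not concentrated near any small set of points.

Let $k$ be large, let $(A_0,b)$ be the pair of Lemma~\ref{lm:pair}, and put
\[
q=k^2,\qquad N=q^k,\qquad\Xi=(\log k)^{2k},\qquad\lambda_j=\Xi^2q^j .
\]
Make two changes to the chain of length $k$. On $\cH_j$ replace $A_0$ with $\lambda_jA_0$. Between $\cH_k$ and $\cH_k'$ insert a layer $\cH_*=(\R^q)^{\otimes k}$ on which $A=-I$, with $F=\sigma I$ into and out of it. Then $A$ is diagonal and Assumption~\ref{as:sys} holds. We take $x_0=0$, and write $x^j$ and $x^*$ for the components in $\cH_j$ and $\cH_*$.

Let $\Sigma=\cL_{A_0}(bb^\top)$, $\hat A=\Sigma^{-1/2}A_0\Sigma^{1/2}$ and $\hat b=\Sigma^{-1/2}b$. By Lemma~\ref{lm:pair},
\begin{equation}\label{eq:white}
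\hat A+\hat A^\top=-\hat b\hat b^\top,\qquad\|\hat A\|+|\hat b|\le e^{O(k)},\qquad\|e^{\hat At}\|\le e^{O(k)-t}.
\end{equation}
Put $T_j=(\lambda_1\cdots\lambda_j)^{1/2}(\Sigma^{-1/2})^{\otimes j}$. The variables $X^0=u$, $X^j=\sigma^{1-j}T_jx^j$ and $Y=\sigma^{-k}T_kx^*$ satisfy
\begin{equation}\label{eq:X}
dX^j=\lambda_j(I\otimes\hat A)X^jdt+\sqrt{\lambda_j}\,X^{j-1}\otimes\hat b\,d\W,\qquad dY=-Ydt+X^kd\W .
\end{equation}
The vector $X^j_t$ lies in the $j$-th chaos. Since $\int_0^\infty|e^{\hat At}\hat b|^2dt=q$, the It\^o isometry shows that $t\mapsto q^{-j}\E|X_t^j|^2$ is the convolution of $u^2$ with a probability density on $[0,\infty)$. Thus
\begin{equation}\label{eq:second}
\E|X_t^j|^2\le q^j,\qquad\text{and }\E|X_t^k|^2\text{ has long-run average }c_uN .
\end{equation}

The next lemma is the main estimate. It says that, along a typical path, no direction carries more than a bounded part of the energy of $X^k$, whose expected total is of order $N$.

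\begin{lemma}\label{lm:flat}
For large $k$ and every $t\ge1$,
\[
\Prob\Big(\Big\|\int_{t-1}^tX^k_\theta(X_\theta^k)^\top d\theta\Big\|>2\Big)\le\frac{3k}N .
\]
\end{lemma}

\textit{Proof:} We first bound the paths. Let $p=\log k$. By~\eqref{eq:hyp} and~\eqref{eq:second}, $\|X^j_\theta\|_p\le p^{k/2}q^{j/2}$. Divide $[t-1,t]$ into $N^2$ equal intervals, and note that $\lambda_j(\|\hat A\|+|\hat b|^2)\le N^2$. By~\eqref{eq:X} and the Burkholder--Davis--Gundy inequality, the supremum of $|X^j|$ over one such interval has $p$-norm $O(p^{1+k/2}q^{j/2})$. By Markov's inequality it exceeds $N^{3/p}=e^{6k}$ times this norm with probability at most $N^{-3}$. Hence, for large $k$ and outside an event of probability $k/N$,
\begin{equation}\label{eq:sup}
\sup_{t-1\le\theta\le t}|X_\theta^j|^2\le\Xi q^j\qquad\text{for }0\le j\le k .
\end{equation}

Put $\Gamma_j(\theta)=\int_{t-1}^\theta X^j(X^j)^\top$, so that $\Gamma_0\le1$. Let $\tau$ be the first time at which some $\|\Gamma_j\|$ equals $2$, and let $\tau=t$ if there is no such time. For $j\ge1$ write $V^j=X^{j-1}\otimes\hat b$ and
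\[
H_j=\int_{t-1}^\tau\big(X^j(V^j)^\top+V^j(X^j)^\top\big)d\W,\qquad\Delta_j=\Gamma_j(\tau)-\Gamma_{j-1}(\tau)\otimes I .
\]
It\^o's formula for $X^j(X^j)^\top$ and the identity in~\eqref{eq:white} give
\begin{equation}\label{eq:lyap}
(I\otimes\hat A)\Delta_j+\Delta_j(I\otimes\hat A)^\top=\lambda_j^{-1}X^j(X^j)^\top\Big|_{t-1}^{\tau}-\lambda_j^{-1/2}H_j .
\end{equation}
For vectors $X$ and $V$ we have $(XV^\top+VX^\top)^2\le2|V|^2XX^\top+2|X|^2VV^\top$. So, on the event~\eqref{eq:sup}, the quadratic variation of $H_j$ has norm at most $v_j=8|\hat b|^2\Xi q^j$. By Lemma~\ref{lm:freed}, outside a further event of probability $2k/N$, we have $\|H_j\|\le2\sqrt{v_j\log N}$ for all $j$.

By~\eqref{eq:white}, the inverse of the Lyapunov operator in~\eqref{eq:lyap} has norm $e^{O(k)}$. Since $\lambda_j=\Xi^2q^j$, it follows that
\[
\|\Delta_j\|\le e^{O(k)}\,\Xi^{-1/2}\le\frac1{2k}
\]
for large $k$. By induction on $j$, $\|\Gamma_j(\tau)\|\le3/2$ for all $j$. Therefore $\tau=t$, and the claim follows. \qedd

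\begin{lemma}\label{lm:spread}
For large $k$ there are arbitrarily large times $t$, each with an event $\mathcal E$ of probability at least $10^{-k}$, such that
\[
\Prob\big(\mathcal E\cap\{|Y_t-a|\le1\}\big)\le e^{-cN}\qquad\text{for all }a\in\R^N .
\]
\end{lemma}

\textit{Proof:} Let $U=Y_t-e^{-1}Y_{t-1}=\int_{t-1}^te^{-(t-\theta)}X^k_\theta\,d\W_\theta$. By~\eqref{eq:second} there are arbitrarily large $t$ with $\E|U|^2\ge2c_3^2N$, where $c_3>0$ depends only on $c_u$. The vector $U$ lies in the $(k+1)$-th chaos. By~\eqref{eq:hyp} and the Paley--Zygmund inequality, $|U|\ge c_3\sqrt N$ with probability at least $9^{-k-1}/4$. Let $\mathcal E$ be the event that this holds and that $\|\Gamma_k(t)\|\le2$. By Lemma~\ref{lm:flat}, $\Prob(\mathcal E)\ge10^{-k}$ for large $k$.

Put $w=a-e^{-1}Y_{t-1}$, which is known at time $t-1$. Let $v=w/|w|$, or any fixed unit vector if $w=0$. On $\mathcal E\cap\{|Y_t-a|\le1\}$ we have $|U-w|\le1$, and hence $v^\top U\ge c_3\sqrt N-2$. But $v^\top U$ is an It\^o integral whose quadratic variation is at most $2$ on $\mathcal E$. The scalar case of Lemma~\ref{lm:freed} completes the proof. \qedd

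\textit{Proof of Theorem~\ref{th:non}(ii):} We first show that $Y_t$ can be read from the future output. Let $\mathbb H$ be the Hilbert space of square-integrable processes on $[t,t+1]$ which depend only on the increments of $\W$ after $t$. Let $\mathcal Y(x)\in\mathbb H$ be the output of the system started from $x$ at time $t$.

Each layer of $x$ contributes to the chaos whose order is the distance from that layer to $\cH_1'$. The input contributes to the chaos of order $2k+1$. Hence the component of $\mathcal Y(x)$ in the $k$-th chaos is a linear function of $x^*$ alone. Its squared norm is
\[
\sigma^{2k}\int_{t_0+\dots+t_k\le1}e^{-2t_0}\big\langle x^*,e^{A_0t_1}b\otimes\dots\otimes e^{A_0t_k}b\big\rangle^2dt_0\cdots dt_k\ge e^{-O(k^2)}|x^*|^2 .
\]
The inequality follows by restricting every $t_i$ to $[0,1/(k+1)]$ and using Lemma~\ref{lm:pair}. So there is a linear map $\mathcal Q:\mathbb H\to\R^N$ with $\mathcal Q\mathcal Y(x)=\sigma^{-k}T_kx^*$ for all $x$, and
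\begin{equation}\label{eq:ups}
\|\mathcal Q\|\le\Upsilon_k:=e^{O(k^2)}(\lambda_1\cdots\lambda_k)^{1/2}=\exp\big((\tfrac12+o(1))k^2\log k\big).
\end{equation}

Take the largest $k$ with $\eps N\Upsilon_k\le1$. Consider a $K$-conditioned model with steady-state error at most $\eps$. Choose a time $t$ as in Lemma~\ref{lm:spread}, so large that $\|z_t\|_2\le2K$ and $\|y_\theta-\red y_\theta\|_2\le2\eps$ for $\theta\ge t$. Let $\red{\mathcal Y}(z)$ be the output of the model on $[t,t+1]$ when it is started from $z$ at time $t$. By the Markov property,
\[
\E\|\mathcal Y(x_t)-\red{\mathcal Y}(z_t)\|_{\mathbb H}^2=\int_t^{t+1}\|y_\theta-\red y_\theta\|_2^2\,d\theta\le4\eps^2 .
\]
In particular $\red{\mathcal Y}(z)\in\mathbb H$ for some $z$. By~\eqref{eq:cond}, $\red{\mathcal Y}$ is then a $K$-Lipschitz map from $\R^r$ to $\mathbb H$. So $\varphi=\mathcal Q\red{\mathcal Y}$ is $K\Upsilon_k$-Lipschitz, and $\|Y_t-\varphi(z_t)\|_2\le2/N$. By Chebyshev's inequality, outside an event of probability $20/N^2$ we have
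\[
|z_t|\le KN,\qquad|Y_t-\varphi(z_t)|\le1/2 .
\]
The ball of radius $KN$ in $\R^r$ has a $1/(2K\Upsilon_k)$-net with at most $(5K^2N\Upsilon_k)^r\le(5K^2/\eps)^r$ points. Outside the exceptional event, $Y_t$ is within distance one of the image of a net point under $\varphi$. Lemma~\ref{lm:spread} gives
\[
10^{-k}-20/N^2\le(5K^2/\eps)^r\,e^{-cN}.
\]
Hence $r\log(K/\eps)\gtrsim N$. Finally, the choice of $k$ and~\eqref{eq:ups} give $\ell=(\frac12+o(1))k^2\log k$. Therefore $\log N=2k\log k=(2+o(1))\sqrt{\ell\log\ell}$. \qedd

\subsection{Algorithmic discussion}

The linear model~\eqref{eq:rom} is computed off-line. It requires the dominant eigenvectors of $P$ and $Q$, which are obtained from two generalized Lyapunov equations, and $O(\log^2r)$ shifted block solves with $A$. Its on-line cost does not depend on $n$.

Theorem~\ref{th:non} counts states and not arithmetic operations. Applying it to the model~\eqref{eq:rom} removes $n$ from the output map as well, but we make no claim that this map is cheap to evaluate. Note also that the state equation in Theorem~\ref{th:non}(i) is among those allowed in Theorem~\ref{th:lin}(ii). The gap between the two orders is therefore due to the nonlinearity of the output map, and not to the dependence on time.

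\section{Conclusions}\label{sec:con}

For sectorial linear systems with one Brownian motion and subcritical multiplicative noise, driven by a neutrally stable deterministic generator, we have found the worst-case order needed to follow the steady-state output in mean square. For linear models it is a power of $1/\eps$, with an exponent determined by deterministic Gramians. For quasi-polynomially conditioned nonlinear models its logarithm is asymptotic to $2\sqrt{\log(1/\eps)\log\log(1/\eps)}$. Neither bound depends on the order or the stiffness of the system. The extremal systems depend on the accuracy, so a particular system may admit a much smaller model. The corresponding questions for nonlinear systems and for unbounded noise operators are not addressed here.

\appendix

We collect the inequalities used above.

\emph{Numerical range} \cite{CroPal17}. If $X$ is a square matrix and $\phi$ is a rational function without poles in the numerical range of $X$, then
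\begin{equation}\label{eq:CP}
\|\phi(X)\|\le(1+\sqrt2)\sup\{|\phi(v^*Xv)|:\ |v|=1\}.
\end{equation}

\emph{Rotfel'd inequality} \cite[Section IV.2]{Bha97}. For positive semidefinite $X,Y$ and $0<s\le1$,
\begin{equation}\label{eq:Rot}
\tr\big((X+Y)^s\big)\le\tr X^s+\tr Y^s .
\end{equation}

\emph{Hypercontractivity} \cite[Chapter 5]{Jan97}. If the components of a random vector $X$ lie in the $k$-th chaos and $p\ge2$, then
\begin{equation}\label{eq:hyp}
\|X\|_p\le(p-1)^{k/2}\|X\|_2 .
\end{equation}
The vector case follows from the scalar case by Minkowski's inequality applied to $|X|^2$.

The last result is the continuous-time form of the matrix Freedman inequality \cite{Tro11}. We include its short proof.

\begin{lemma}\label{lm:freed}
Let $Z_t$ be a continuous adapted process of symmetric $m\times m$ matrices, and put $H_t=\int_0^tZ\,d\W$ and $V_t=\int_0^tZ^2d\theta$. For every bounded stopping time $\tau$ and all $a,v>0$,
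\[
\Prob\big(\|H_\tau\|\ge a,\ \|V_\tau\|\le v\big)\le2m\,e^{-a^2/(2v)} .
\]
\end{lemma}

\textit{Proof:} Let $X$ be symmetric with eigenvalues $x_i$. In an eigenbasis of $X$, the second derivative of $\tr e^X$ in the direction $Z$ is
\[
\sum_{i,j}Z_{ij}^2\,\frac{e^{x_i}-e^{x_j}}{x_i-x_j}\le\sum_{i,j}Z_{ij}^2\,\frac{e^{x_i}+e^{x_j}}2=\tr(e^XZ^2),
\]
where the quotient is read as $e^{x_i}$ if $x_i=x_j$. By It\^o's formula, $\tr\exp(\gamma H_t-\gamma^2V_t/2)$ is therefore a positive supermartingale with initial value $m$, for every real $\gamma$. On the event in question its value at $\tau$ is at least $e^{a^2/(2v)}$ for one of $\gamma=\pm a/v$. Markov's inequality gives the claim. \qedd

\end{document}
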